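# ON ALMOST EVERYWHERE STABILITY OF OPTIMAL SOLUTIONS OF CONVEX SEMI-INFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

We determine how fast the optimal solution of a convex semi-infinite program with $C^2$ data can move when a scalar parameter changes by $u$. We work at almost every parameter value where the Slater condition and second-order growth hold. For data jointly convex in the variables and the parameter, the rate is $|u|\sqrt{\log(1/|u|)\log\log\log(1/|u|)}$, and a linear program in the plane attains it. For data convex in the variables only, a rate $|u|\,\omega(\log(1/|u|))$ with nondecreasing $\omega$ is valid for all programs if and only if $\int^\infty v\,\omega(v)^{-2}dv<\infty$. Without convexity, the classical rate $|u|^{1/2}$ can be exact at every parameter value.

*Key words.* Semi-infinite programming, parametric optimization, second-order growth, martingales, law of the iterated logarithm.

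**1. Introduction.** We are concerned with the family of programs

$$(P_t)\qquad \min_{x\in\mathbb R^n} f(x,t)\quad\text{subject to } h(x,t,\tau)\le 0,\ \ \tau\in T,$$

where $t$ ranges over an open interval and $T$ is a compact metric space. The functions $f$ and $h$, and their derivatives in $(x,t)$ up to order two, are assumed continuous in all arguments. We write $\Phi(t)$, $S(t)$ and $\varphi(t)$ for the feasible set, the solution set and the optimal value. The family is *convex* if $f$ and $h$ are convex in $x$, and *jointly convex* if they are convex in $(x,t)$.

Shapiro (1994) proved that an optimal solution $x(t)$ is Lipschitz stable at a given $t$ under three hypotheses. The first is a constraint qualification. The second, his Assumption A, asks for a solution of the linearized program that violates the linear approximation of the constraints at $t+u$ by $O(u^2)$, rather than merely $o(u)$. The third, his Assumption B, is a positivity condition on Hessians of the Lagrangian.

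These Hessians vanish for linear programs, whose curvature comes entirely from the envelope of the constraints. A hypothesis that takes this curvature into account is *second-order growth*: for some $\alpha>0$,

$$f(y,t)\ge\varphi(t)+\alpha\|y-x(t)\|^2\quad\text{for all } y\in\Phi(t)\text{ near } x(t).\tag{1.1}$$

We ask what remains of Shapiro's conclusion at a *typical* $t$ if Assumption A is dropped and Assumption B is replaced by (1.1).

At a given $t$, the general estimate under (1.1) and a constraint qualification is $O(|u|^{1/2})$; see Bonnans and Shapiro (2000, Chapter 4). Related Hölder estimates are given by Gfrerer and Klatte (2016) and Kruger et al. (2019). Lipschitz estimates involving the envelope curvature require further regularity of the constraints (Bonnans, Cominetti and Shapiro 1998). Bolte, Daniilidis and Lewis (2011) obtain smooth dependence for semi-algebraic convex sets and almost every linear objective.

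The closest result known to us is due to Ross and Witt Nyström (2020). They prove that the minimizer of $F(\cdot,t)$ is differentiable almost everywhere if $F(x,t)+\kappa t^2-\sigma\|x\|^2$ is convex for some $\kappa\ge0$, $\sigma>0$. We shall see that this fails when strong convexity is weakened to (1.1), even for jointly convex $F$. In geometric language the problem concerns shadow boundaries of convex bodies, which can have infinite length (Zamfirescu 1988).

Let $G$ be the set of $t$ at which the Slater condition holds and (1.1) holds at an optimal solution $x(t)$. No uniformity in $t$ is required. For a nondecreasing function $\omega:[3,\infty)\to(0,\infty)$, we consider the property that $S(t+u)\neq\emptyset$ for small $u$ and

$$\sup_{y\in S(t+u)}\|y-x(t)\|=O\big(|u|\,\omega(\log(1/|u|))\big)\quad\text{as }u\to0.\tag{1.2}$$

The implied constant may depend on $t$. For jointly convex families we prove (1.2) at almost every $t\in G$ with

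$$\omega_0(v)=\sqrt{v\log\log v}.$$

For convex families we prove it whenever

$$\int_3^\infty \frac{v\,dv}{\omega(v)^2}<\infty.\tag{1.3}$$

Both results are sharp already for $n=2$. In particular, $\omega(v)=v(\log v)^\theta$ is valid for all convex families exactly when $\theta>1/2$.

The proof treats difference quotients of the solution as a martingale whose conditional variance is controlled by the multipliers. The use of such martingales, and the function $\omega_0$, come from the theory of Bloch and Zygmund functions (Makarov 1985, Anderson and Pitt 1989). In §2 we prove a general result on minimizers, and in §3 we apply it to $(P_t)$. Sharpness is established in §4.

**2. Stability of minimizers under second-order growth.** In this section $B\subset\mathbb R^n$ is convex, $J$ is an interval and $F:B\times J\to\mathbb R$. For every $t\in J$ we are given a nonempty set $S(t)$ of minimizers of $F(\cdot,t)$, and $\varphi(t)$ is the minimal value.

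ASSUMPTION 1. *There is $\kappa\ge0$ such that with every $(x,t)\in B\times J$ one can associate $p\in\mathbb R^n$ and $s=s(x,t)\in\mathbb R$ satisfying*

$$F(y,r)\ge F(x,t)+p\cdot(y-x)+s(r-t)-\kappa|r-t|\big(\|y-x\|+|r-t|\big)\tag{2.1}$$

*for all $(y,r)\in B\times J$, with $p=0$ whenever $x\in S(t)$.*

ASSUMPTION 2. *There are a compact set $E\subset J$ and $\alpha>0$ such that, for $t\in E$, we have $S(t)=\{x(t)\}$ and $F(y,t)\ge\varphi(t)+\alpha\|y-x(t)\|^2$ for all $y\in B$.*

Both assumptions are in force throughout the section. For $a<b$, $x_a\in S(a)$ and $x_b\in S(b)$, put

$$M=\frac{x_b-x_a}{b-a},\qquad V=\frac{s(x_b,b)-s(x_a,a)}{b-a},\qquad N=V+2\kappa\|M\|+2\kappa+\frac{\kappa^2}{2\alpha}.$$

If $a,b\in E$, these quantities depend only on $I=[a,b]$, and we write $M(I)$, $V(I)$, $N(I)$.

LEMMA 2.1. *We have $V\ge-2\kappa(\|M\|+1)$, and hence $N\ge0$. If $m\in E\cap(a,b)$, then*

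$$\|x(m)-x_a-(m-a)M\|^2\le\frac2\alpha(m-a)(b-m)N.\tag{2.2}$$

PROOF. For the first assertion, apply (2.1) from $(x_a,a)$ to $(x_b,b)$ and in the opposite direction, and add.

For the second, put $P=(m-a)(b-m)$, $\tilde x=x_a+(m-a)M$ and $e=x(m)-\tilde x$. Let $\tilde\varphi$ be the average of $\varphi(a)$ and $\varphi(b)$ with weights $(b-m)/(b-a)$ and $(m-a)/(b-a)$. Apply (2.1) from $(\tilde x,m)$ to $(x_a,a)$ and $(x_b,b)$, and average with these weights. This gives

$$F(\tilde x,m)\le\tilde\varphi+\kappa P(\|M\|+1).$$

Applying (2.1) from the two endpoints to $(x(m),m)$ and averaging gives

$$\tilde\varphi-\varphi(m)\le PV+\kappa P(\|M\|+1)+\frac{2\kappa P\|e\|}{b-a}.$$

The last term is at most $\kappa\sqrt P\|e\|\le\alpha\|e\|^2/2+\kappa^2P/(2\alpha)$. Since $\alpha\|e\|^2\le F(\tilde x,m)-\varphi(m)$, inequality (2.2) follows. □

Growth was needed only at the middle point. This allows us to control solutions at parameter values outside $E$.

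LEMMA 2.2. *Let $I=[a,b]$ with $a,b\in E$, and suppose that the middle third of $I$ contains a point $m\in E$. Then*

$$\operatorname{diam}\bigcup_{r\in I}S(r)\le C|I|\big(1+\|M(I)\|+\sqrt{N(I)}\big),$$

*where $C$ depends only on $\alpha$ and $\kappa$.*

PROOF. Write $\ell=|I|$, $M=M(I)$ and $N=N(I)$. By (2.2), $\|x(m)-x(a)\|\le\ell\|M\|+C\ell\sqrt N$. By symmetry it remains to estimate $Y=\|y-x(a)\|$ for $y\in S(r)$, $m<r\le b$.

Let $N'$ correspond to the pair $(x(a),a)$, $(y,r)$. Lemma 2.1 gives

$$s(y,r)\le s(x(b),b)+2\kappa(\|x(b)-y\|+b-r),$$

and hence $(r-a)N'\le\ell N+4\kappa Y$. Now apply (2.2) to $a<m<r$. With $\theta=(m-a)/(r-a)\ge1/3$,

$$\|x(m)-x(a)-\theta(y-x(a))\|^2\le(2/\alpha)(\ell^2N+4\kappa\ell Y).$$

Thus $Y\le C(\ell\|M\|+\ell\sqrt N+\sqrt{\ell Y})$, which implies the claim. □

We may suppose that $E$ has positive measure. Starting from $[\min E,\max E]$, construct successive partitions as follows. An interval whose interior meets $E$ is split at a point of $E$ nearest to its midpoint. Any other interval is kept unchanged.

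Call the resulting intervals *cells*. The *generation* of a cell is the index of the first partition containing it. A cell is *balanced* if it is split in its middle third. We write $3I$ for the concentric interval of length $3|I|$. For any family of cells, passing to its maximal members shows that

$$\Big|\bigcup3I\Big|\le3\Big|\bigcup I\Big|.\tag{2.3}$$

LEMMA 2.3. *Almost every $t\in E$ lies in the interior of a cell $I^0$ with the following properties.*

(a) *Every cell $I\subset I^0$ with $t\in3I$ is balanced.*

(b) *For small $u\neq0$, the segment from $t$ to $t+u$ is covered by one cell or two adjacent cells $I\subset I^0$. These satisfy $t\in3I$ and $|I|\le3|u|$, and have generation at most $3\log(1/|u|)$.*

PROOF. Let $t$ be a density point of $E$ that is not an endpoint of a cell. Suppose that the cells containing $t$ decrease to a nondegenerate interval. Its interior contains a point of $E$, so all these cells are split. Their splitting points approach the endpoints of the limiting interval, which eventually contradicts the splitting rule. Thus these cells shrink to $t$.

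By density, every sufficiently short cell $I$ with $t\in3I$ meets $E$ in its middle third. This proves (a).

For (b), start with $I^0$ and keep splitting every cell that meets the segment and is longer than $3|u|$. These cells are balanced, so their children are longer than $|u|$. At the end at most two cells meet the segment, and both satisfy $t\in3I$. Each split reduces length by a factor of at least $3/2$, and $1/\log(3/2)<3$. This gives the bound on the generation. □

THEOREM 2.1. *Suppose that Assumptions 1 and 2 hold. If $\omega$ satisfies (1.3), then (1.2) holds at almost every $t\in E$. If $\kappa=0$, then (1.2) holds with $\omega=\omega_0$ at almost every $t\in E$.*

PROOF. Give $[\min E,\max E]$ normalized Lebesgue measure. Let $M_j,V_j,N_j$ be the step functions equal to $M(I),V(I),N(I)$ on the cells of the $j$th partition. Then $M_j$ and $V_j$ are martingales, and $N_j$ is a nonnegative submartingale.

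If $[a,b]$ is split at $m$, the two increments of $M_j$ are $e/(m-a)$ and $-e/(b-m)$, where $e$ is the vector in (2.2). Their conditional mean square is $\|e\|^2/((m-a)(b-m))$. Consequently,

$$\mathbb E\|M_{j+1}\|^2-\mathbb E\|M_j\|^2\le\frac2\alpha\mathbb EN_j\le C\big(1+(\mathbb E\|M_j\|^2)^{1/2}\big).$$

By induction, the nonnegative submartingale $\|M_j\|^2+N_j$ has expectation $O(j^2)$.

Put $\lambda_i=\omega(2^i/6)$ for large $i$. Consider the set of $t$ that lie in $3I$ for some cell of generation at most $2^i$ with $\|M(I)\|^2+N(I)>\lambda_i^2$. By Doob's maximal inequality and (2.3), it has measure at most $C4^i/\lambda_i^2$. These bounds are summable by (1.3). Hence almost every $t$ lies in only finitely many of these sets.

Given a small $u$, choose $i$ with $3\log(1/|u|)\le2^i<6\log(1/|u|)$. Lemma 2.2, applied to the cells of Lemma 2.3(b), gives (1.2).

Now let $\kappa=0$, so that $N_j=V_j$ is a nonnegative martingale. By Doob's inequality and (2.3), for almost every $t$ there is an integer $K$ such that $N(I)\le K$ for all cells with $t\in3I$.

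For each integer $K$, define a martingale $M_j^K$ starting at zero. It has the increments of $M_j$ on balanced cells with $N(I)\le K$, and zero increments elsewhere. By (2.2), its increments have norm at most $2\sqrt{K/\alpha}$. The maximal Azuma–Hoeffding inequality, applied to each coordinate, gives

$$\mathbb P\Big(\max_{j\le k}\|M_j^K\|>\lambda\Big)\le2n\exp\Big(-\frac{\alpha\lambda^2}{8nKk}\Big).$$

For $k=2^i$ and $\lambda=C_K\omega_0(2^i)$ with $C_K$ large, this is $O(i^{-2})$. By (2.3) and the Borel–Cantelli lemma, almost every $t$ satisfies the following for every $K$. For large $i$, all cells of generation at most $2^i$ with $t\in3I$ have $\|M^K(I)\|\le C_K\omega_0(2^i)$.

Take the $K$ associated with $t$, and let $I$ be a cell from Lemma 2.3(b). Each ancestor $I'\subset I^0$ of $I$ has $t\in3I'$, so it is balanced and $N(I')\le K$. Hence $M(I)-M^K(I)=M(I^0)-M^K(I^0)$. Lemma 2.2 again gives (1.2). □

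**3. Stability of convex semi-infinite programs.** We pass to $(P_t)$ by an exact penalty. For a nonnegative measure $\mu$ on $T$, let

$$L(x,\mu,t)=f(x,t)+\int_T h(x,t,\tau)\,\mu(d\tau).$$

THEOREM 3.1. (a) *If the family $(P_t)$ is convex and $\omega$ satisfies (1.3), then (1.2) holds at almost every $t\in G$.*

(b) *If the family is jointly convex, then (1.2) holds with $\omega=\omega_0$ at almost every $t\in G$.*

PROOF. Fix $t_0\in G$ and a Slater point $\hat x$. Choose a closed ball $B$, of diameter $d$, containing $\hat x$ and $x(t_0)$ in its interior. On a small open interval $J\ni t_0$ we have $h(\hat x,t,\tau)\le-\epsilon<0$ for all $\tau$.

The sets $\Phi(t)\cap B$ then depend continuously on $t$. Since $S(t_0)=\{x(t_0)\}$, the minimizers over these sets converge to $x(t_0)$ as $t\to t_0$. By convexity, after shrinking $J$, we have $\emptyset\ne S(t)\subset\operatorname{int}B$ for $t\in J$. Countably many such intervals cover $G$, so it suffices to treat $G\cap J$.

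Let $\Lambda$ be a Lipschitz constant of $f(\cdot,t)$ on $B$ for all $t\in J$. Put $\rho=(\Lambda+2d)d/\epsilon$ and

$$F(x,t)=f(x,t)+\rho\Big[\max_{\tau}h(x,t,\tau)\Big]^+=\max_{\mu\ge0,\ \mu(T)\le\rho}L(x,\mu,t).$$

If $y\in B$ violates the constraints by $v$, then $(\epsilon y+v\hat x)/(\epsilon+v)$ is feasible and lies within $dv/\epsilon$ of $y$. Therefore, for $\bar x\in S(t)$ and $0\le\alpha\le1$,

$$f(\cdot,t)-\alpha\|\cdot-\bar x\|^2\ge\varphi(t)\text{ on }\Phi(t)\cap B\ \Longrightarrow\ F(\cdot,t)-\alpha\|\cdot-\bar x\|^2\ge\varphi(t)\text{ on }B.\tag{3.1}$$

Taking $\alpha=0$ shows that $S(t)$ consists of minimizers of $F(\cdot,t)$ on $B$, with value $\varphi(t)$.

For $\mu(T)\le\rho$, the function $L(\cdot,\mu,\cdot)$ is convex in $x$. Its derivative $D_tL$ is Lipschitz on $B\times J$, uniformly in $\mu$. Moving first in $x$ and then in $t$, we see that $L$ satisfies (2.1) with $(p,s)=(\nabla_xL,D_tL)$ and a uniform $\kappa$. In the jointly convex case we can take $\kappa=0$. Choosing $\mu$ to attain the maximum at $(x,t)$ gives (2.1) for $F$.

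If $x\in S(t)$, choose $\mu$ to be a Lagrange multiplier, which exists by the Slater condition. Then $p=0$ and $L(x,\mu,t)=F(x,t)$. Moreover,

$$\varphi(t)\le L(\hat x,\mu,t)\le f(\hat x,t)-\epsilon\mu(T),$$

so $\mu(T)\le\rho$. Thus Assumption 1 holds.

Exhaust $J$ by increasing compact intervals $J_k$. Let $E_k$ consist of those $t\in J_k$ for which some $x\in B$ satisfies $F(y,t)\ge F(x,t)+\|y-x\|^2/k$ for all $y\in B$. Each $E_k$ is compact and satisfies Assumption 2. By convexity, (1.1) extends to all of $\Phi(t)\cap B$ with a smaller constant. Hence (3.1) gives $G\cap J\subset\bigcup_kE_k$, and Theorem 2.1 completes the proof. □

**4. Sharpness of the estimates.** Our convex examples have the form

$$\min_{(x,z)\in\mathbb R^2}z\quad\text{subject to }\gamma(x,t)\le z,\ \ \gamma\in T.\tag{4.1}$$

Here $T$ is a compact subset of $C^2(\mathbb R^2)$, in the topology of locally uniform $C^2$ convergence, and its elements are convex in $x$. The smoothness assumptions of §1 and the Slater condition are then automatic. If $\max_\gamma\gamma(x,t)\ge\psi+\alpha(x-X)^2$ near $x=X$, with equality at $X$, then $t\in G$ and the solution is $(X,\psi)$.

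THEOREM 4.1. *There is a family (4.1), with every $\gamma$ affine in $(x,t)$, such that $G=(0,2\pi)$, the growth condition is uniform in $t$, and the optimal solution is $(W(t),t^2)$, where*

$$W(t)=\sum_{j\ge0}2^{-j}\sin(2^jt).$$

*For almost every $t$,*

$$\limsup_{u\to0^+}\frac{|W(t+u)-W(t)|}{u\,\omega_0(\log(1/u))}=\frac1{\sqrt{\log2}}.\tag{4.2}$$

PROOF. For $0<\eta\le1$ put $v(t,\eta)=\sum_{2^j\le1/\eta}\cos(2^jt)$. Use Taylor's formula for the terms of $W$ with $2^j\le1/\eta$, and the trivial bound for the others. This gives

$$|W(t+u)-W(t)-v(t,\eta)u|\le u^2/\eta+4\eta.\tag{4.3}$$

Let $T$ be the closure of the set of functions

$$\gamma(x,r)=t^2+2t(r-t)+p\big[x-W(t)-v(t,|p|)(r-t)\big]-5p^2,$$

where $t\in[0,2\pi]$ and $0<|p|\le1$. Their coefficients are bounded, since $p\,v(t,|p|)\to0$ uniformly as $p\to0$. By (4.3), $\gamma(W(r),r)\le r^2-p^2$. Maximizing over $p$ at $r=t$ gives

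$$\max_\gamma\gamma(x,t)\ge t^2+(x-W(t))^2/20\quad\text{for }|x-W(t)|\le10.$$

This proves the assertions about the program.

Taking $\eta=u$ in (4.3) gives $W(t+u)-W(t)=u\,v(t,u)+O(u)$. The lacunary law of the iterated logarithm (Weiss 1959) states that

$$\limsup_{k\to\infty}\Big|\sum_{j\le k}\cos(2^jt)\Big|\Big/\sqrt{k\log\log k}=1\quad\text{almost everywhere}.$$

Hence (4.2) follows. □

In this example exactly one index is active at each $t$, the optimal value is smooth, and every vector $(v,2t)$ solves the linearized program. The $O(u^2)$ requirement in Shapiro's Assumption A, combined with uniform growth, would give $W(t+u)-W(t)=O(u)$. So it is this requirement that fails at almost every $t$.

We now turn to the necessity of (1.3).

THEOREM 4.2. *Suppose that the integral in (1.3) diverges. Then there is a convex family (4.1), $t\in(0,1)$, for which (1.2) fails on a subset of $G$ of positive measure.*

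We first construct the martingales of §2, and then the constraints that produce them. The construction uses numbers $\delta_m$ and integers $L_m$, $m\ge11$, such that

$$0<\delta_m\le\delta_*,\qquad\delta_m\downarrow0,\qquad\delta_{m+1}^2\ge\delta_m^2/2,\qquad1\le L_m\le m^2.\tag{4.4}$$

Here $\delta_*<1$ is a small absolute constant, and from now on $C$ denotes absolute constants. Put $g_m=\delta_m^24^m$, so that $2g_m\le g_{m+1}\le4g_m$.

Consider a random triple of real numbers $(M,V,\beta)$, starting at $(0,g_{11},0)$. For this construction put $N=V+\beta M$. Each move uses a fresh fair sign, which is ignored if the move is deterministic. The moves are grouped in cycles $m=11,12,\dots$. Cycle $m$ begins with $M=\beta=0$ and has five stages. Variables not mentioned in a stage remain fixed.

1. $V$ performs a simple random walk with step $g_m/2000$ until it has lost one step or gained $L_m-1$ steps. Call the second outcome a *win*. Put $a=\sqrt{L_m}$ after a win and $a=1$ otherwise.
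2. $M$ performs a simple random walk with step $a\delta_m2^m$ until $|M|=a\delta_m4^m$.
3. $\beta$ moves to $(\delta_m/a)\operatorname{sign}M$ in $4^m$ equal steps.
4. $M$ resumes its walk until it reaches zero, while $\Delta V=-\beta\,\Delta M$.
5. $\beta$ returns to zero in $4^m$ equal steps.

Both $M$ and $V$ are martingales. The quantity $N$ changes only in stage 1, and in stage 3, where it gains $g_m$. By induction, $N\ge g_m/4$ at the start of cycle $m$, and

$$g_m/5\le N\le5m^2g_m\tag{4.5}$$

throughout the cycle. After a win, $N\ge L_mg_m/2000$. It follows that every move satisfies

$$|\Delta M|\le45\sqrt N,\qquad|\Delta V|\le N/400,\qquad|\Delta N|\le N/400.\tag{4.6}$$

Also $|\beta|\le1$. Whenever $\beta$ changes in cycle $m$, we have $|\Delta\beta|=\delta_m/(a4^m)$ and, both before and after the move,

$$|\Delta\beta|\big(|M|+\sqrt N\big)\le2\delta_m^2.\tag{4.7}$$

We drive this process by the base-four digits of $t\in[0,1)$, a device adapted from Kahane (1969). Digits 0 and 3 leave the state unchanged. Digits 1 and 2 produce the next move, with signs $+$ and $-$ respectively. Let $M_j,V_j,\beta_j,N_j$ be the values after $j$ digits, and put $\ell_j=4^{-j}$. Define

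$$X(t)=\lim_j\int_0^tM_j,\qquad s(t)=\lim_j\int_0^tV_j,\qquad\psi(t)=\int_0^ts.$$

LEMMA 4.1. *These limits exist uniformly. Let $t,t+u\in(0,1)$ with $|u|\le\ell_j$, and evaluate $M_j,V_j,N_j$ at $t$. Then*

$$|X(t+u)-X(t)-M_ju|\le C\sqrt{N_j}\,\ell_j.\tag{4.8}$$

*If also $|u|>\ell_{j+1}$, then*

$$\psi(t+u)-\psi(t)-s(t)u\ge(V_j/2-N_j/8)u^2.\tag{4.9}$$

PROOF. By (4.6), $2^{-|i-j|}\le N_i/N_j\le2^{|i-j|}$. The primitive of $M_{i+1}-M_i$ vanishes at multiples of $\ell_i$ and is bounded by $45\sqrt{N_i}\,\ell_{i+1}$. The corresponding bound for $V$ is $N_i\ell_{i+1}/400$. Summing over $i\ge j$ gives

$$\Big|X(t)-\int_0^tM_j\Big|\le C\sqrt{N_j}\,\ell_j,\qquad\Big|s(t)-\int_0^tV_j\Big|\le N_j\ell_j/800.$$

Two adjacent base-four intervals of length $\ell_j$ descend from adjacent children of a common ancestor, using only the digits 3 and 0. Their states are therefore each within one move of a common state. Hence their values of $M$ differ by at most $C\sqrt{N_j}$, their values of $V$ by at most $N_j/100$, and their values of $N$ by a factor of at most four.

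This proves (4.8), and also $|s(t+u)-s(t)-V_ju|\le N_j\ell_j/50$. Integration gives (4.9). □

The number $V_j$ may be negative. The next lemma compensates for this with a function that is convex in its first variable and behaves like $-\beta_j\xi u/2$ at scale $\ell_j$ along the graph of $X$.

LEMMA 4.2. *There are a set $E\subset(0,1)$ with $|E|>7/8$ and a relatively compact family $\{Q_t:t\in E\}\subset C^2(\mathbb R^2)$ with the following properties. Each $Q_t(\xi,u)$ is convex in $\xi$, with $Q_t(\xi,0)\ge0=Q_t(0,0)$. If $t+u\in(0,1)$, $\ell_{j+1}<|u|\le\ell_j$ and $\xi=X(t+u)-X(t)$, then*

$$\psi(t)+s(t)u+Q_t(\xi,u)-C_1u^2\le\psi(t+u)-N_ju^2/4,\tag{4.10}$$

*where $C_1$ is an absolute constant.*

PROOF. Every cycle ends almost surely. Choose deterministic integers $J_m$ so large that the set $E$ on which cycle $m$ ends by digit $J_m$, for all $m$, has measure greater than $7/8$.

Take a smooth function $\chi$ equal to one on $[-1,1]$ and to zero outside $(-2,2)$. Put

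$$q(v,w)=-\tfrac12vw\,\chi(v)\chi(w)+c(v).$$

Here $c$ is smooth, even and convex, vanishes on $[-1/2,1/2]$, and is affine on $[3,\infty)$. We take $c''$ large enough on $[1,2]$ to make $q$ convex in $v$. The Hessian of $q$ is bounded, $|q(v,w)|\le C|v|$, and $q(v,0)\ge0$.

Fix $t\in E$ and put $\epsilon_i=\beta_i-\beta_{i-1}$. If $\epsilon_i\neq0$ and the $i$th digit belongs to cycle $m$, define

$$q_i(\xi,u)=\delta_m\ell_i^2\,q\Big(\frac{\epsilon_i\xi}{\delta_m\ell_i},\frac u{\ell_i}\Big).$$

Let $Q^m$ be the sum of these functions over cycle $m$, and put $Q_t=\sum_mQ^m$.

We first prove convergence and compactness. Within cycle $m$ we have $\sum\epsilon_i=0$, $\sum|\epsilon_i|\le2\delta_m$ and $|\epsilon_i|\le\delta_m$. The derivatives $\partial_u^2q_i$ are supported in the disjoint strips $\ell_i\le|u|\le2\ell_i$. Therefore $\|\nabla^2Q^m\|\le C\delta_m$, and $Q^m$ vanishes near the origin.

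Let $i_-$ and $i_+$ be the first and last indices in the cycle with $\epsilon_i\ne0$, and put $b=a4^m$. The Hessian of $Q^m$ vanishes unless

$$|u|\in[\ell_{i_+},2\ell_{i_-}]\quad\text{or}\quad|\xi|\in[b\ell_{i_+}/2,\,3b\ell_{i_-}].$$

Indeed, outside these ranges either all the $q_i$ are locally affine, or all are locally equal to $-\epsilon_i\xi u/2$, in which case they cancel.

Cycle $m$ lasts at least $4^m$ digits, while $1\le b\le m4^m$. So corresponding ranges of nonconsecutive cycles are disjoint, and at most four of the Hessians are nonzero at any point. Thus the tail $\sum_{m>k}Q^m$ has Hessian bounded by $C\delta_k$, uniformly in $t$. The partial sum over $m\le k$ depends only on the first $J_k$ digits, so there are finitely many such sums. This proves convergence in $C^2$ on compact sets and relative compactness.

It remains to prove (4.10). Consider an index $i$ with $\epsilon_i\ne0$. If $i\le j$, then (4.7) and (4.8) give

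$$\frac{|\epsilon_i\xi|}{\delta_m\ell_i}\le C\delta_m\le\frac12,$$

provided $\delta_*$ is small enough. Hence $q_i(\xi,u)=-\epsilon_i\xi u/2$.

If $i>j$, then (4.6) gives $|M_j|+\sqrt{N_j}\le C2^{(i-j)/2}(|M_i|+\sqrt{N_i})$. By (4.7) and (4.8),

$$|q_i(\xi,u)|\le C|\epsilon_i\xi|\ell_i\le C2^{(i-j)/2}\ell_i|u|.$$

Summing over all $i$ and using (4.8) once more, we obtain

$$Q_t(\xi,u)\le-\tfrac12\beta_j\xi u+Cu^2\le\big(-\tfrac12\beta_jM_j+\tfrac18N_j+C_1\big)u^2.$$

Together with (4.9) and $N_j=V_j+\beta_jM_j$, this gives (4.10). □

LEMMA 4.3. *Let $W_m$ be the event of a win in cycle $m$, and let $j_m$ be the index of the digit that ends stage 2 of that cycle. The events $W_m$ are independent and $\mathbb P(W_m)=1/L_m$. There is an absolute constant $A\ge1$ such that $\mathbb P(j_m\le A4^m\mid W_m)\ge1/2$.*

PROOF. The outcome and number of moves of a cycle depend only on the signs drawn in it. The gambler's ruin formulas give $\mathbb P(W_m)=1/L_m$ and an expected number $L_m-1$ of moves in stage 1. Conditionally on a win, this expectation is at most $L_m^2\le4^m$.

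Stages 2, 3 and 5 each take $4^m$ moves on average. Stage 4 takes more than $k$ moves with probability at most $C2^m/\sqrt k$. Hence the number $D_m$ of moves in cycle $m$ satisfies $\mathbb ED_m^{1/4}\le C4^{m/4}$.

Each move requires two digits on average, independently of the signs. Subadditivity and concavity of the fourth root give $\mathbb E(j_m^{1/4}\mid W_m)\le C4^{m/4}$. Markov's inequality completes the proof. □

PROOF OF THEOREM 4.2. Put $\pi_m=16^m/\omega(2A4^m)^2$. Divergence of the integral implies $\sum\pi_m=\infty$. Choose $\delta_m$ as in (4.4), decreasing so slowly that $\sum\delta_m^3\pi_m=\infty$.

Call $m$ *good* if $\delta_m^3\pi_m\ge m^{-2}$. Put $L_m=\lceil1/(\delta_m^3\pi_m)\rceil$ for good $m$, and $L_m=1$ otherwise. Then $L_m\le m^2$, and the sum of $1/L_m$ over good $m$ diverges.

For $t\in E$ and $k\ge0$, put $p_k=\sqrt{N_k(t)}\,\ell_k$. We claim that, for an absolute constant $K$ and with $\xi,u,j$ as in Lemma 4.2,

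$$p_k|\xi-M_ku|\le N_ju^2/4+Kp_k^2.\tag{4.11}$$

For $j\ge k$ this follows from (4.8). For $d=k-j>0$, estimates (4.6) and (4.8) give

$$|\xi-M_ku|\le C2^{d/2}\sqrt{N_j}\,|u|,\qquad p_k\le C2^{-3d/2}\sqrt{N_j}\,|u|.$$

The product is at most $N_ju^2/4$ when $d$ exceeds an absolute constant. For the remaining $d$, use the first estimate and Young's inequality. This proves (4.11).

Let $T$ be the closure of the set of functions

$$\begin{aligned}\gamma(x,r)={}&\psi(t)+s(t)(r-t)+Q_t(x-X(t),r-t)-C_1(r-t)^2\\&\pm p_k\big[x-X(t)-M_k(t)(r-t)\big]-Kp_k^2,\end{aligned}$$

where $t\in E$ and $k\ge0$. By (4.6), $p_k$ and $p_kM_k$ are uniformly bounded. Lemma 4.2 therefore shows that $T$ is compact. Its elements are convex in $x$. By (4.10) and (4.11), they satisfy $\gamma(X(r),r)\le\psi(r)$ for all $r\in(0,1)$.

We also have $p_k\to0$ and $p_{k+1}\ge p_k/6$. For small $\xi\neq0$, choose $k$ with $|\xi|/(12K)\le p_k\le|\xi|/(2K)$. This gives, for $t\in E$,

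$$\max_\gamma\gamma(X(t)+\xi,t)\ge\psi(t)+\xi^2/(24K).$$

Thus $E\subset G$, and the solution at $t\in E$ is $(X(t),\psi(t))$.

For good $m$ put $H_m=W_m\cap\{j_m\le A4^m\}$. Lemma 4.3 gives $\mathbb P(H_m)\ge1/(2L_m)$ and $\mathbb P(H_m\cap H_{m'})\le1/(L_mL_{m'})$ for $m\ne m'$. By the inequality of Kochen and Stone (1964),

$$\mathbb P(H_m\text{ infinitely often})\ge\limsup_{k\to\infty}\frac{\big(\sum_{m\le k}\mathbb P(H_m)\big)^2}{\sum_{m,m'\le k}\mathbb P(H_m\cap H_{m'})}\ge\frac14.$$

Hence the density points of $E$ lying in infinitely many $H_m$ form a set of measure at least $1/8$.

Fix such a point $t$, take a large $m$ with $t\in H_m$, and put $j=j_m$. Then

$$|M_j|=\sqrt{L_m}\,\delta_m4^m\ge\delta_m^{-1/2}\omega(2A4^m),$$

while $\sqrt{N_j}\le3m2^{-m}|M_j|$ by (4.5). By density there is $u\in(\ell_{j+1},\ell_j]$ with $t+u\in E$. Since $\log(1/u)\le2A4^m$, estimate (4.8) gives

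$$|X(t+u)-X(t)|\ge\tfrac12\delta_m^{-1/2}\,u\,\omega(\log(1/u)).$$

As $\delta_m\to0$, property (1.2) fails at $t$. □

The last result shows that convexity cannot be dropped from Theorem 3.1. Its idea goes back to Whitney's (1935) function that is nonconstant on an arc of critical points.

PROPOSITION 4.1. *For some $n$ there is a family $(P_t)$, $t\in(0,1)$, with linear objective and constraints quadratic in the variables, having the following properties. At every $t$ the solution is unique, and the Mangasarian–Fromovitz condition, Shapiro's Assumption A and (1.1) hold, the last uniformly in $t$. Nevertheless, the solutions at any $t$ and $r$ are at distance at least $|t-r|^{1/2}$.*

PROOF. By the embedding theorem of Assouad (1983), there are $d$, $D$ and a map $g:[0,1]\to\mathbb R^d$ with

$$|t-r|\le\|g(t)-g(r)\|^2\le D|t-r|.$$

Let $\Gamma$ be its image, and let $B$ be a closed ball containing $\Gamma$ in its interior. Minimize $z$ subject to $x\in B$ and

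$$z\ge\operatorname{dist}(y,\Gamma)^2-\|x-y\|^2\quad(y\in B),$$

$$z\ge\pm(t-r)-\|x-g(r)\|^2\quad(r\in[0,1]).$$

The point $(g(t),0)$ is feasible. If $(x,z)$ is feasible and $g(r)$ is a point of $\Gamma$ nearest to $x$, then $\|x-g(r)\|^2\le z$ and $|t-r|\le2z$. Hence $\|x-g(t)\|^2\le(2+4D)z$. So $(g(t),0)$ is the unique solution, and growth is uniform.

The direction $(0,1)$ verifies the Mangasarian–Fromovitz condition. The constraints with $r=t$ show that the linearized program has value at least one. The constraints are affine in $(z,t)$, and $(g(t),u)$ is feasible at $t+u$ for $u\ge0$. Thus $(0,1)$ solves the linearized program with no violation at all, which gives Assumption A. □

The constraints in Theorem 4.2 are not affine in $x$. For linear programs in which the coefficients of $x$ depend on $t$, Theorems 3.1(a) and 4.1 give upper and lower bounds, but we have not determined the exact rate.
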